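# A square-root law for the maximum bias of doubly adaptive regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly adaptive regression estimator of Karunamuni, Kong and Tu multiplies residuals and leverages by a Kolmogorov goodness-of-fit statistic before converting them into weights. It is fully efficient and has the highest finite-sample breakdown point. We ask how far it can be moved by replacing $m$ of the $n$ observations, given that the replacements also control the statistic. We assume normal errors, a fixed number of predictors, rapidly decreasing weight functions, a vanishing penalty, and an initial fit such as an S-estimator or least trimmed squares, with the median residual as scale. The maximum bias then has exact order $\sqrt m$ whenever $1\le m=o(n)$, so a larger sample gives no protection. We obtain the sharp constant for $\sqrt n\ll m\ll n$ and the limit distribution for $1\ll m\ll\sqrt n$. We also show that the asymptotic breakdown point is zero. If the statistic is raised to a power $\alpha\in(0,1]$, the estimator stays consistent under all sets of $o(n)$ replacements exactly when $\alpha<1/2$. With an adaptive LASSO penalty and a $\sqrt n$-consistent start, this change costs no efficiency.

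**Keywords**

Regularized regression, maximum bias, breakdown point, goodness of fit, truncated variation

## 1 Introduction

A robust procedure should discount suspicious observations without wasting information in clean samples. An attractive way to do both is to let a goodness-of-fit statistic decide how severely observations are discounted. The statistic is, however, computed from the data that it is meant to police. Contamination can therefore act on the estimate both directly and by altering the strength of the protection.

Let $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be iid observations with

$$Y_i=\mathbf X_i^T\boldsymbol\beta^*+\sigma u_i,\qquad i=1,\dots,n, \tag{1}$$

where $\mathbf X_i\in\mathbb R^p$, $p$ is fixed, and $u_i\sim N(0,1)$ is independent of $\mathbf X_i$. S-estimators [1] and least trimmed squares (LTS) [2,3] have high breakdown points in this model but are inefficient. Gervini and Yohai [4] obtained full efficiency by choosing a rejection cut-off from the distribution of the residuals. Other combinations of efficiency and high breakdown are given in [5,6,7]. Karunamuni, Kong and Tu [8] proposed a penalized weighted least squares estimator in which the Kolmogorov distance between the residuals and the model multiplies the arguments of the weight functions. They proved its oracle properties and showed that it inherits the finite-sample breakdown point of its initial estimator. Doubly adaptive weights have since been used for longitudinal data [9].

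A finite-sample breakdown point says that the effect of $m$ replacements is finite, but it does not bound that effect uniformly in $n$. Sun et al. [7] note that a diverging cut-off can deliver efficiency without changing the breakdown point. The size of the effect is measured by the maximum bias [10]. Finite-sample versions have recently been studied for location and scale M-estimators [11] and for mean estimation [12]. As far as we know, neither the size nor the order of the maximum bias has been determined for goodness-of-fit weights.

We determine it under conditions **C0** to **C4** of Appendix 1. These require rapidly decreasing weight functions, finite second moments, suitable robust initial estimators and a vanishing penalty. For $1\le m=o(n)$ the maximum bias has order $\sqrt m$, and for $\sqrt n\ll m\ll n$ it is asymptotic to an explicit multiple of $\sqrt m$. Moreover, the asymptotic breakdown point is zero. This contradicts a remark made without proof in Section 3.1 of [8], though not the finite-sample theorems of that paper. We then find exactly which powers of the statistic remove the defect.

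The worst contamination spends almost all of its replacements on making the model fit unusually well. Smirnov and Vershynin [13] proved that moving $O(m)$ points on average reduces the Kolmogorov distance to order $1/m$, and that this order is optimal for $m\ge\sqrt n$. Bilyk and Steinerberger [14] treated deletions. We sharpen the order $1/m$ to the asymptotic value $1/(4m)$ for $\sqrt n\ll m\ll n$. We also show that this value persists when the regression and scale parameters are re-estimated from the altered sample.

Section 2 describes the estimator and the cost of a good fit. Section 3 gives the maximum bias and the asymptotic breakdown point, Section 4 recalibrates the weights, and Section 5 concludes. The theorems are stated in Appendix 1 and proved in Appendix 2.

## 2 Doubly adaptive weights and goodness of fit

### 2.1 The estimator

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $F(t)=2\Phi(t)-1$ for $t\ge0$, and $q=F^{-1}(1/2)$. Given a sample $(\mathbf x_i,y_i)$ and an initial estimator $\tilde{\boldsymbol\beta}$, define

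$$\tilde\sigma=\frac{\operatorname{med}_i|y_i-\mathbf x_i^T\tilde{\boldsymbol\beta}|}{q},\qquad \tilde R_i=\frac{y_i-\mathbf x_i^T\tilde{\boldsymbol\beta}}{\tilde\sigma},\qquad \tilde\eta=\sup_{t>0}|F_n^+(t)-F(t)|, \tag{2}$$

where $F_n^+$ is the empirical distribution function of the $|\tilde R_i|$. Let $d^2(\mathbf x)=(\mathbf x-\tilde{\boldsymbol\mu})^T\tilde\Sigma^{-1}(\mathbf x-\tilde{\boldsymbol\mu})$ for robust location and scatter estimators $\tilde{\boldsymbol\mu}$ and $\tilde\Sigma$. For a multiplier $g>0$, the weights are

$$w_i=\varphi_1(g|\tilde R_i|)\,\varphi_2(g\,d(\mathbf x_i)). \tag{3}$$

The estimator $\hat{\boldsymbol\beta}$ is any global minimizer of

$$\frac1n\sum_{i=1}^n w_i(y_i-\mathbf x_i^T\boldsymbol\beta)^2+\mathcal P_n(\boldsymbol\beta),\qquad \mathcal P_n(\boldsymbol\beta)=\sum_{j=1}^p p_{nj}(|\beta_j|). \tag{4}$$

The proposal of [8] is $g=\tilde\eta$. Its breakdown analysis uses the discretized version $g=\hat\eta$, the midpoint of the interval $[j\delta n^{-1/2},(j+1)\delta n^{-1/2})$ containing $\tilde\eta$, where $\delta>0$ is fixed. We also consider $g=\tilde\eta^\alpha$.

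Our sharp limits depend on the weight functions only through

$$M=\max_{t>0}\,t\sqrt{\varphi_1(t)}.$$

For the function $\varphi_1(t)=(1+t^2)^{-5}$ used in [8], $M=16/(25\sqrt5)\approx0.286$.

### 2.2 The cost of a good fit

Let $K_n(h)$ be the least number of points of a random sample that must be replaced to bring its Kolmogorov distance from a continuous target distribution down to $h$. If the target is the true distribution, Theorem 1 gives

$$K_n(h)=\frac{1+o_P(1)}{4h},\qquad n^{-1}\ll h\ll n^{-1/2}. \tag{5}$$

It also shows that no other fixed target is cheaper to first order. We need this second fact because residuals at a perturbed parameter do not follow the model.

The proof compares $K_n(h)$ with the upward truncated variation of the empirical process. The constant agrees with the limit found by Łochowski and Miłoś [15] for Brownian motion. The construction uses a matching between sample points and a grid. Sentenac et al. [16] solved the related matching problem for two random samples at distances of order $1/n$.

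## 3 Robustness properties

### 3.1 Finite-sample maximum bias

Let $\mathbb Z_m$ be the set of samples obtained by replacing at most $m$ observations from (1) by arbitrary points of $\mathbb R^{p+1}$. No coordinate is reserved for an intercept. With $\Sigma=E\mathbf X\mathbf X^T$ and $\|\mathbf b\|_\Sigma^2=\mathbf b^T\Sigma\mathbf b$, define

$$B_n(m)=\sigma^{-1}\sup_{\mathbf Z^*\in\mathbb Z_m}\|\hat{\boldsymbol\beta}(\mathbf Z^*)-\boldsymbol\beta^*\|_\Sigma .$$

Every quantity in (2) to (4) is recomputed from $\mathbf Z^*$.

Take $g=\tilde\eta$. Under the conditions of Theorem 2, $B_n(m)$ has exact order $\sqrt m$ in probability for $1\le m=o(n)$. In particular, one replaced observation can destroy consistency. In the upper range,

$$B_n(m)=(M+o_P(1))\sqrt m,\qquad \sqrt n\ll m\ll n. \tag{6}$$

The mechanism is as follows. A statistic of size $h$ can conceal $nh$ gross outliers, and these keep substantial weight at residuals of order $1/h$. Placed at leverage of order $h^{-1/2}$, they move the estimate by $M/(2\sqrt h)$. Such a leverage is far too small for $\varphi_2$ to notice. By (5), the other replacements can reduce $h$ to $1/(4m)$, which gives (6). Only about $n/(4m)$ of the replacements have large residuals, so a larger budget leads to fewer gross outliers.

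Discretization slows the divergence but does not stop it. For $g=\hat\eta$ and the same range of $m$,

$$B_n(m)=(M\delta^{-1/2}+o_P(1))\,n^{1/4}.$$

### 3.2 Asymptotic breakdown point

The failure does not require an adversary who inspects the sample. Theorem 3 shows that a single point mass of size $\varepsilon$ moves the population version of (4) by at least a constant times $\varepsilon^{-1/2}$. A contamination neighborhood contains all smaller contaminations, so the maximum asymptotic bias is infinite at every positive radius.

## 4 Recalibrated weights

Let $g=\tilde\eta^\alpha$ with $0<\alpha\le1$. Under the conditions of Theorem 4, the maximum bias for $\sqrt n\ll m\ll n$ behaves as follows.

| Power | $B_n(m)$, in probability |
|---|---|
| $\alpha>1/2$ | asymptotic to $\frac M2(4m)^{\alpha-1/2}$ |
| $\alpha=1/2$ | bounded away from zero and infinity |
| $\alpha<1/2$ | tends to zero |

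The efficiency theory in [8] requires a multiplier that is $o_P(n^{-1/4})$ in clean samples. Among powers, this selects exactly the range $\alpha>1/2$ in which the bias diverges.

The symmetry of the errors makes that requirement unnecessary. With an adaptive LASSO penalty [17] and a $\sqrt n$-consistent start, the oracle properties hold for every $\alpha\in(0,1]$. If $\alpha\le1/2$ and the design puts no mass on hyperplanes, the estimator also stays bounded as $n\to\infty$ under up to $n/2$ replacements, provided that its initial estimators do. A choice such as $g=\tilde\eta^{1/3}$ therefore repairs the method at no additional computational cost.

## 5 Concluding remarks

For goodness-of-fit weights, the maximum bias is governed by the best fit that contamination can produce. We have calculated that fit for the Kolmogorov statistic, and with it the bias and the critical power $1/2$.

Our results do not cover other goodness-of-fit statistics, or slowly decreasing weights such as $\min(1,1/t)$. For bounded $m$ and for $m$ of order $\sqrt n$, we have obtained the order of the bias but not its limit. Theorems 2 and 4 concern the distance $d$ in (3), as in the definition in [8]. Parts of that paper use $d^2$ instead, and Theorem 3 covers both versions.

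## Appendix 1

Write $\tilde{\mathbf b}=\tilde{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\hat{\mathbf b}=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$. For any sample, let $L_{\mathbf b}$ be the empirical distribution function of $|y_i-\mathbf x_i^T(\boldsymbol\beta^*+\mathbf b)|/\sigma$. We use the following conditions together with model (1).

**C0.** Each $\varphi_i:[0,\infty)\to(0,1]$ is nonincreasing and Lipschitz, with $\varphi_i(0)=1$ and $t^2\varphi_i(t)\to0$ as $t\to\infty$.

**C1.** $E\|\mathbf X\|^2<\infty$ and $\Sigma$ is positive definite.

**C2.** There are positive constants $a_0$, $C_0$ and $t_0<t_1$ such that every sample with $\|L_{\mathbf 0}-F\|_\infty\le a_0$ satisfies

$$\inf_{t_0\le t\le t_1}(L_{\mathbf 0}-L_{\tilde{\mathbf b}})(t)\le C_0\Big\{\sup_t(L_{\tilde{\mathbf b}}-L_{\mathbf 0})(t)+n^{-1/2}\min(\|\tilde{\mathbf b}\|,1)\Big\}.$$

**C3.** There is a constant that, for each sequence $m=o(n)$, bounds $\|\tilde{\boldsymbol\mu}\|$ and $\|\tilde\Sigma^{\pm1}\|$ on all of $\mathbb Z_m$ with probability tending to one.

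**C4.** The functions $p_{nj}$ are nonnegative, nondecreasing and lower semicontinuous. They may depend on the sample and may take the value $+\infty$. There are constants $a_n\to0$ such that $\mathcal P_n(\tilde{\boldsymbol\beta})\le a_n$ and $p_{n1}(t)\le a_nt$ whenever $\tilde{\boldsymbol\beta}$ lies in a fixed neighborhood of $\boldsymbol\beta^*$.

Condition **C2** is a quantitative form of residual admissibility [18]. Section A2.2 verifies it for S-estimators with a bisquare-type loss, for LTS, and for unreweighted sparse LTS with penalty level $O(n^{-1/2})$. Condition **C3** says that $o(n)$ replacements do not break down the location and scatter estimators. Condition **C4** holds for LASSO, SCAD and MCP with $\lambda_n\to0$. It also holds for $p_{nj}(t)=\lambda_nt/|\tilde\beta_j|$, with $0/0=0$, if $\lambda_n\to0$ and $\beta_1^*\ne0$.

**Theorem 1.** Consider $n$ iid observations with a continuous distribution, and a fixed continuous target distribution. Let $2/n\le h\le n^{-1/2}$, $r=4\sqrt n+1/(nh^2)$ and $x>0$. Then

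$$P\{K_n(h)\le 1/(4h)-r-x\}\le e^{-2x^2/n}.$$

If the target is the true distribution, then also

$$P\{K_n(h)\ge 1/(4h)+r+x\}\le e^{-2x^2/n}.$$

For a standard Brownian bridge $W$, define

$$\kappa=\sup_{t>0}\Big|W(F(t))-W(1/2)\frac{t\phi(t)}{q\phi(q)}\Big|.$$

This variable is finite, and it is positive almost surely because $W$ is not smooth.

**Theorem 2.** Assume **C0** to **C4** and $1\le m=o(n)$. Take $g=\tilde\eta$ in (i) to (iii).

(i) Both $B_n(m)/\sqrt m$ and its reciprocal are $O_P(1)$.

(ii) If $m\to\infty$ and $m/\sqrt n\to0$, then $B_n(m)/\sqrt m\xrightarrow{\mathcal D}M/(2\kappa)$.

(iii) If $m/\sqrt n\to\infty$, then $B_n(m)/\sqrt m\xrightarrow{P}M$.

(iv) If $g=\hat\eta$ and $m/\sqrt n\to\infty$, then $B_n(m)/n^{1/4}\xrightarrow{P}M/\sqrt\delta$.

Let $H_0$ be the distribution of $(\mathbf X,Y)$. Define $\boldsymbol\beta(H)$ by (2) to (4), with $g=\tilde\eta$ and with $H$ in place of the empirical distribution. Put $\mathbf v=\mathbf e_1/\|\mathbf e_1\|_\Sigma$, where $\mathbf e_1,\dots,\mathbf e_p$ are the coordinate vectors.

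**Theorem 3.** Assume **C0** and **C1**. Suppose that on some contamination neighborhood of $H_0$ the initial functionals satisfy **C2** without its last term, and $\tilde{\boldsymbol\mu}$ and $\tilde\Sigma^{\pm1}$ are bounded. Suppose that the penalty satisfies $0\le\mathcal P(\boldsymbol\beta)\le C(1+\|\boldsymbol\beta\|)$. Let $H_\varepsilon$ be the mixture of $H_0$ with mass $\varepsilon$ at

$$\mathbf x_\varepsilon=\varepsilon^{-1/2}\Sigma\mathbf v,\qquad y_\varepsilon=\mathbf x_\varepsilon^T\boldsymbol\beta^*+\sigma/\varepsilon.$$

Then $\|\boldsymbol\beta(H_\varepsilon)-\boldsymbol\beta^*\|\ge c\,\varepsilon^{-1/2}$ for some $c>0$ and all small $\varepsilon$. Hence the asymptotic breakdown point is zero. The same holds with $d^2$ in place of $d$ in (3).

**Theorem 4.** Assume **C0** to **C4**, and let $g=\tilde\eta^\alpha$ with $0<\alpha\le1$.

(i) Let $m=o(n)$. If $\alpha<1/2$, then $B_n(m)\xrightarrow{P}0$. Suppose next that $m/\sqrt n\to\infty$. If $\alpha=1/2$, then $B_n(m)$ and its reciprocal are $O_P(1)$. If $\alpha>1/2$, then $B_n(m)/(4m)^{\alpha-1/2}\xrightarrow{P}M/2$.

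(ii) Let $\alpha\le1/2$ and $m\le n/2$, and suppose that $P(\mathbf X^T\mathbf b=0)=0$ for all $\mathbf b\ne\mathbf 0$. If $\tilde{\boldsymbol\beta}$, $\mathcal P_n(\tilde{\boldsymbol\beta})$, $\tilde\sigma^{\pm1}$, $\tilde{\boldsymbol\mu}$ and $\tilde\Sigma^{-1}$ are $O_P(1)$ uniformly on $\mathbb Z_m$, then $B_n(m)=O_P(1)$.

(iii) Suppose that the sample is clean, $\tilde{\mathbf b}=O_P(n^{-1/2})$, and $p_{nj}(t)=\lambda_nt/|\tilde\beta_j|$ with $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. Let $\mathcal A$ be the support of $\boldsymbol\beta^*$. Then $\hat{\boldsymbol\beta}$ has support $\mathcal A$ with probability tending to one, and $\sqrt n\,\hat{\mathbf b}_{\mathcal A}\xrightarrow{\mathcal D}N(\mathbf 0,\sigma^2\Sigma_{\mathcal A\mathcal A}^{-1})$.

## Appendix 2: Proofs

By rescaling, we take $\sigma=1$. The *error* of a point $(\mathbf x,y)$ is $y-\mathbf x^T\boldsymbol\beta^*$. Constants $C$ may change from line to line. Stochastic order terms involving an altered sample are uniform over $\mathbb Z_m$, and outer probability is used where necessary.

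### A2.1 Proof of Theorem 1

Let $N$ be the counting measure of the sample, $\mu$ a probability measure, and $c\ge1$. For an interval $I$, put

$$V_I(c,\mu)=\sup\sum_j\{N(J_j)-n\mu(J_j)-c\},$$

where the supremum is over finite, possibly empty, families of disjoint subintervals of $I$. We omit $I$ when it is the whole sample space.

A sample within Kolmogorov distance $k/n$ of $\mu$ has at most $n\mu(J)+2k$ points in any interval $J$. Consequently,

$$\text{reaching distance }k/n\text{ requires at least }V_I(2k,\mu)\text{ replacements among the points in }I. \tag{7}$$

**Lemma 1.** (a) For a uniform sample, Lebesgue measure $\mu_0$ and $I\subset[0,1]$,

$$-\frac c2-\frac n{4c^2}-\sqrt n\le EV_I(c,\mu_0)-\frac{n|I|}{2c}\le\sqrt n .$$

(b) For a sample from any continuous distribution, and any $\mu$,

$$EV(c,\mu)\ge\frac n{2c}-\frac{3c}2-\frac n{4c^2}-\sqrt n .$$

(c) Each of the events $V_I\ge EV_I+x$ and $V_I\le EV_I-x$ has probability at most $e^{-2x^2/n}$.

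*Proof.* Adding, deleting or moving one point changes $V_I$ by at most one. The bounded differences inequality gives (c). For the same reason, passing to a Poisson process of intensity $n$ changes $EV_I$ by at most $\sqrt n$.

For (a), rescale this process to have rate one on $[0,T]$, where $T=n|I|$. Consider an initially empty reservoir of capacity $c$. It receives one unit at each point, drains at unit rate while nonempty, and loses any excess over its capacity. Let $S_t$ be its content and $O(J)$ its overflow during $J$.

Every interval satisfies $N(J)-|J|-c\le O(J)$. Equality holds for the closed interval from the start of a nonempty period to the last overflow in that period. Hence $V_I$ equals the total overflow.

At an arrival with overflow $o\in[0,1]$, the value of $S^2$ increases by $2S_{t-}+1-(2co+o^2)$. Between arrivals its derivative is $-2S_t$. Taking expectations gives

$$ES_T^2=T-E\sum(2co+o^2).$$

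Since $0\le S_T\le c$ and $o^2\le o$, we obtain $(T-c^2)/(2c+1)\le EV_I\le T/(2c)$ for the Poisson process. This proves (a).

For (b), apply the true distribution function to both the sample and $\mu$. Preimages of intervals are intervals, so this does not increase $V$, and the sample becomes uniform. Identify $0$ with $1$, and define $V^\circ$ using arcs of the circle. Cutting one arc shows that $V^\circ\le V+c$.

The expectation of $V^\circ(c,\mu)$ is unchanged when $\mu$ is rotated. Also, $V^\circ$ is convex in $\mu$, and the average of the rotations of $\mu$ is $\mu_0$. Therefore

$$EV(c,\mu)+c\ge EV^\circ(c,\mu)\ge EV^\circ(c,\mu_0)\ge EV(c,\mu_0),$$

and (a) applies. ∎

The lower bound in Theorem 1 follows from (7) and Lemma 1(b),(c), with $k=nh\le\sqrt n$.

For the upper bound, we may take the sample and the target to be uniform. Define the *slots of level $k$* by

$$I_i=[(i-k)/n,\ (i-1+k)/n].$$

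Suppose that $n$ points of $[0,1]$ are assigned bijectively to slots $I_1,\dots,I_n$ that contain them. Counting the slots that start, and those that end, by time $t$ shows that between $nt-k$ and $nt+k$ of the points lie in $[0,t]$. Their Kolmogorov distance is thus at most $k/n$.

First allow all slots with $i\in\mathbb Z$. Split any subset of the sample into clusters at the gaps exceeding $(2k-1)/n$. Different clusters meet different slots, and a cluster spanning an interval $J$ meets at least $n|J|+2k-2$ slots. The size of the subset therefore exceeds the number of slots it meets by at most $V(2k-2,\mu_0)$. By the deficiency form of Hall's theorem, all but at most that many sample points can be assigned to distinct slots.

At most $2k$ slots with $i\notin\{1,\dots,n\}$ meet $[0,1]$. Removing them leaves at most

$$V(2k-2,\mu_0)+2k \tag{8}$$

points unassigned. Move these points to the centers of the empty slots. By Lemma 1(a), the mean of (8) is at most $n/(4k)+n/(2k^2)+3\sqrt n$. Lemma 1(c) completes the proof. ∎

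### A2.2 The initial estimators and the statistic

*Verification of **C2**.* Consider an S-estimator whose continuous loss $\rho$ increases strictly from $\rho(0)=0$ until it reaches its supremum $1$. Let $s$ be the M-scale of $L_{\mathbf 0}$. For small $a_0$, $s$ lies in a fixed compact subset of $(0,\infty)$.

Minimality gives $\int\rho(t/s)\,dL_{\tilde{\mathbf b}}\le\int\rho(t/s)\,dL_{\mathbf 0}$. Integration by parts then gives

$$0\ge\int(L_{\mathbf 0}-L_{\tilde{\mathbf b}})\,d\rho(t/s)\ge\{\rho(t_1/s)-\rho(t_0/s)\}\inf_{[t_0,t_1]}(L_{\mathbf 0}-L_{\tilde{\mathbf b}})-\sup(L_{\tilde{\mathbf b}}-L_{\mathbf 0}).$$

For small fixed $t_0<t_1$, the factor in braces is bounded away from zero.

For LTS with coverage $\gamma\ge1/2$ bounded away from one, the objective is $\int_0^\infty2t(\gamma-L_{\mathbf b}(t))_+\,dt$. Choose $a_0$, $t_1$ and $T$ so that $L_{\mathbf 0}(t_1)<\gamma<L_{\mathbf 0}(T)$. The difference $(\gamma-L_{\tilde{\mathbf b}})_+-(\gamma-L_{\mathbf 0})_+$ is at least $L_{\mathbf 0}-L_{\tilde{\mathbf b}}$ on $[t_0,t_1]$. It is at least $-\sup(L_{\tilde{\mathbf b}}-L_{\mathbf 0})$ on $[0,T]$, and it is nonnegative beyond $T$. Its integral against $2t\,dt$ is nonpositive, which gives **C2**. With an $L_1$ penalty of level $O(n^{-1/2})$, the integral is at most $Cn^{-1/2}\min(\|\tilde{\mathbf b}\|,1)$, which again gives **C2**.

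*Preliminary bounds.* For $\theta=(\mathbf b,s)$, let $G_\theta$ be the distribution function of $|u-\mathbf X^T\mathbf b|/s$. Let $G_{n,\theta}$ be its empirical version in the clean sample, and put

$$\Theta(r)=\{\theta:\|\mathbf b\|^2\le r,\ |s-1|\le r\}.$$

The function $z\mapsto P(|u-z|\le t)$ is even and strictly decreasing in $|z|$. Its second derivative is uniformly bounded and equals $-2t\phi(t)$ at zero. Also, $|\partial_sP(|u-z|\le st)|\le C(1+|z|)$ for $s\in[1/2,3/2]$. By **C1** and compactness, $E\min\{(\mathbf X^T\mathbf e)^2,1\}$ is bounded away from zero over unit vectors $\mathbf e$. Hence, for some $c>0$,

$$G_{\mathbf b,1}\le F,\qquad F-G_{\mathbf b,1}\ge c\min(\|\mathbf b\|^2,1)\ \text{ on }[t_0,t_1], \tag{9}$$

and on $\Theta(1/2)$,

$$\|G_\theta-G_{\theta'}\|_\infty\le C\{|s-s'|+\|\mathbf b-\mathbf b'\|(\|\mathbf b\|+\|\mathbf b'\|)\}. \tag{10}$$

The sets $\{|u-\mathbf x^T\mathbf b|\le st\}$ form a VC class, so

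$$\sup_\theta\|G_{n,\theta}-G_\theta\|_\infty=O_P(n^{-1/2}). \tag{11}$$

We also use the following inequality [19]. For a VC-type class of functions bounded by one, with second moments at most $\tau^2\le1/4$, the expected supremum of the centered empirical means is at most $C\{\tau\sqrt{\log(1/\tau)/n}+\log(1/\tau)/n\}$.

On $\Theta(n^{-2/5})$, the symmetric difference of $\{|u-\mathbf X^T\mathbf b|\le st\}$ and $\{|u|\le t\}$ has probability at most $Cn^{-1/5}$. Writing $\nu_n=\sqrt n(G_{n,(\mathbf 0,1)}-F)$, we obtain

$$\sup_{\theta\in\Theta(n^{-2/5})}\|G_{n,\theta}-G_\theta-n^{-1/2}\nu_n\|_\infty=O_P(n^{-3/5}\sqrt{\log n}). \tag{12}$$

**Lemma 2.** Let $m=o(n)$. The following hold uniformly on $\mathbb Z_m$.

(a) $\|\tilde{\mathbf b}\|^2+|\tilde\sigma-1|+\tilde\eta\le Cm/n+O_P(n^{-1/2})$.

(b) If $m/\sqrt n\to0$, then $\sqrt n\tilde\eta=\kappa_n+o_P(1)$, where $\kappa_n$ depends only on the clean sample and $\kappa_n\xrightarrow{\mathcal D}\kappa$.

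(c) If $m/\sqrt n\to\infty$, then $\tilde\eta\ge(1-o_P(1))/(4m)$.

*Proof.* (a) By (11), $\sup_{\mathbf b}\|L_{\mathbf b}-G_{\mathbf b,1}\|_\infty\le m/n+O_P(n^{-1/2})$. Substituting this and (9) into **C2** gives the bound on $\|\tilde{\mathbf b}\|^2$. By (10), a bound of the same form holds for $\|L_{\tilde{\mathbf b}}-F\|_\infty$. It then holds for $|\tilde\sigma-1|$, because $F'(q)>0$. Finally,

$$\tilde\eta\le\|L_{\tilde{\mathbf b}}-F\|_\infty+C|\tilde\sigma-1|. \tag{13}$$

(b) By (a) and (12), $L_{\tilde{\mathbf b}}-L_{\mathbf 0}=G_{\tilde{\mathbf b},1}-F+o_P(n^{-1/2})$. Condition **C2** and (9) now give $\|\tilde{\mathbf b}\|^2=o_P(n^{-1/2})$. By (10) and (12), uniformly in $t$,

$$F_n^+(t)-F(t)=n^{-1/2}\nu_n(t)+2(\tilde\sigma-1)t\phi(t)+o_P(n^{-1/2}).$$

Since $F_n^+(q-)\le1/2\le F_n^+(q)$, it follows that $2\sqrt n(\tilde\sigma-1)q\phi(q)=-\nu_n(q)+o_P(1)$. Take

$$\kappa_n=\sup_{t>0}\Big|\nu_n(t)-\nu_n(q)\frac{t\phi(t)}{q\phi(q)}\Big|$$

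and apply Donsker's theorem.

(c) Fix $\epsilon\in(0,1/2)$, and put $h=(1-2\epsilon)/(4m)$ and $h'=(1-\epsilon)/(4m)$. Let $V_\theta(c)$ denote $V(c,F)$ for the clean values $|u_i-\mathbf X_i^T\mathbf b|/s$. By Lemma 1, for large $n$ and every deterministic $\theta$,

$$P\{V_\theta(2nh')\le m\}\le\exp\{-\epsilon^2m^2/(2n)\}. \tag{14}$$

By (a), there is a constant $C_1$ such that, with probability tending to one, $\tilde\theta=(\tilde{\mathbf b},\tilde\sigma)\in\Theta(C_1m/n)$ for every altered sample. Suppose that one of these samples has $\tilde\eta\le h$. We approximate its $\tilde\theta$ by a point $\theta'$ of a deterministic net in $\Theta(C_1m/n)$.

If $m>n^{0.55}$, take mesh $n^{-3}$. The event $\max_i\|\mathbf X_i\|\le n$ has probability tending to one. On it, passing from $\tilde\theta$ to $\theta'$ moves each $F(|u_i-\mathbf X_i^T\mathbf b|/s)$ by at most $Cn^{-2}<h'-h$. Thus $m$ replacements achieve distance $h'$ at $\theta'$, and (7) gives $V_{\theta'}(2nh')\le m$. The net has polynomial size, while $m^2/n>n^{0.1}$.

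If $m\le n^{0.55}$, take mesh $\epsilon'/m$ in $s$ and $\epsilon'n^{1/2}m^{-3/2}$ in $\mathbf b$. This net has $O((m^2/n)^{p+1})$ points. For small fixed $\epsilon'$, (10) and (12) give $\|G_{n,\tilde\theta}-G_{n,\theta'}\|_\infty\le h'-h$ with probability tending to one. Hence $V_{\theta'}(2nh')\le V_{\tilde\theta}(2nh)\le m$.

In both cases, the sum of (14) over the net tends to zero. ∎

### A2.3 The bias at a given value of the statistic

Let $m=o(n)$, and let $g$ be any of the multipliers of Section 2.1. Write $Q(\mathbf b)$ for the objective (4) at $\boldsymbol\beta^*+\mathbf b$, and $\Pi(\mathbf b)$ for the contribution of the replaced points.

By Lemma 2(a) and **C3**, the weights tend to one uniformly on bounded sets of $(\mathbf x,u)$. Truncation and **C1** therefore give

$$\frac1n\sum_i\{1-w_iI(i\text{ is retained})\}(u_i^2+\|\mathbf X_i\|^2)=o_P(1).$$

By the law of large numbers, uniformly in $\mathbf b$,

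$$Q(\mathbf b)=1+\|\mathbf b\|_\Sigma^2+\Pi(\mathbf b)+\mathcal P_n(\boldsymbol\beta^*+\mathbf b)+o_P(1)(1+\|\mathbf b\|^2). \tag{15}$$

**Lemma 3.** Uniformly on $\mathbb Z_m$,

$$\|\hat{\mathbf b}\|_\Sigma\le\Big(\frac M2+o_P(1)\Big)\frac{\sqrt{\min(m/n,\tilde\eta)}}{g}+o_P(1).$$

*Proof.* Fix $\tau\in(0,1)$ and put $\mathbf b_\tau=(1-\tau)\tilde{\mathbf b}+\tau\hat{\mathbf b}$. Monotonicity of the $p_{nj}$ gives $\mathcal P_n(\boldsymbol\beta^*+\mathbf b_\tau)\le\mathcal P_n(\hat{\boldsymbol\beta})+a_n$. Since $\sqrt\Pi$ is convex,

$$\Pi(\mathbf b_\tau)-\Pi(\hat{\mathbf b})\le\max_z\Big[\big\{(1-\tau)\Pi(\tilde{\mathbf b})^{1/2}+\tau z\big\}^2-z^2\Big]=\frac{1-\tau}{1+\tau}\,\Pi(\tilde{\mathbf b}).$$

Inserting these bounds and (15) into $Q(\hat{\mathbf b})\le Q(\mathbf b_\tau)$ yields

$$(1-o_P(1))\|\hat{\mathbf b}\|_\Sigma^2\le\frac{\Pi(\tilde{\mathbf b})}{(1+\tau)^2}+o_P(1).$$

Now $w_i\tilde R_i^2\le\min(\tilde R_i^2,M^2/g^2)$. The number of replaced points with $|\tilde R_i|>t$ is at most $n\min\{m/n,\tilde\eta+1-F(t)\}$. Hence, by dominated convergence,

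$$\frac{\Pi(\tilde{\mathbf b})}{\tilde\sigma^2}\le\int_0^{M/g}2t\min\{m/n,\tilde\eta+1-F(t)\}\,dt\le\frac{M^2\min(m/n,\tilde\eta)}{g^2}+o(1). \tag{16}$$

Letting $\tau\uparrow1$ proves the lemma. ∎

For the lower bounds, we say that an altered sample contains a *cluster $(k,A,D)$* if two conditions hold. First, $k$ replaced points have predictor $A\Sigma\mathbf v$ and errors in $[AD,AD+1]$. Second, the other replaced points contribute to $Q$ a constant plus a term bounded by $n^{-1}(1+\|\mathbf b\|^2)$.

Let $t_*$ attain the maximum defining $M$.

**Lemma 4.** Let $1\le k\le m$, let $g_0>0$ possibly depend on the clean sample, and put $\Gamma=\sqrt{k/n}/g_0$. Consider samples that contain a cluster $(k,A,D)$ and satisfy $g\le(1+o_P(1))g_0$.

(a) If $\Gamma\xrightarrow{P}\infty$, $A^2=n/\{k\varphi_1(t_*)\}$ and $D=M\Gamma$, then $\|\hat{\mathbf b}\|_\Sigma\ge(M/2-o_P(1))\Gamma$.

(b) If $1/\Gamma=O_P(1)$, $A^2=n/k$ and $D=1$, then $1/\|\hat{\mathbf b}\|_\Sigma=O_P(1)$.

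*Proof.* In both cases $A\to\infty$, and $D\ge1$ with probability tending to one. Let $\omega=(A^2/n)\sum w_i$, where the sum is over the cluster. This quantity is bounded. By (15),

$$Q(\mathbf b)=\text{const}+\|\mathbf b\|_\Sigma^2+\omega(D-\mathbf v^T\Sigma\mathbf b)^2+\mathcal P_n(\boldsymbol\beta^*+\mathbf b)+o_P(1)(D^2+\|\mathbf b\|^2).$$

The quadratic part is minimized at $\mathbf b_1=\omega D\mathbf v/(1+\omega)$, and it exceeds its minimum by at least $\|\mathbf b-\mathbf b_1\|_\Sigma^2$. By **C4**, the penalty at $\tilde{\boldsymbol\beta}+\mathbf b_1$ is $O(a_nD)$. Comparing $Q(\hat{\mathbf b})$ with $Q(\tilde{\mathbf b}+\mathbf b_1)$ gives

$$\hat{\mathbf b}=\frac\omega{1+\omega}D\mathbf v+o_P(D). \tag{17}$$

The cluster has standardized residuals $(1+o_P(1))AD$ and distances $d\le CA$. Each of its weights is therefore at least

$$\varphi_1\big((1+o_P(1))g_0AD\big)\,\varphi_2(Cg_0A).$$

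In (a), $g_0AD=t_*$ and $g_0A=t_*/D\xrightarrow{P}0$, so $\omega\ge1-o_P(1)$. In (b), $\omega\ge\varphi_1(2/\Gamma)\varphi_2(C/\Gamma)$ with probability tending to one. Both conclusions follow from (17). ∎

### A2.4 Concealing the cluster

Making the errors fit well is not enough, because the initial estimators respond to the replacements. We hold them in place using points with geometrically increasing leverages. These points constrain the initial fit but have a negligible effect on the final one.

**Lemma 5.** Let $\sqrt n\ll m\ll n$ and $\epsilon>0$. Let $k$ be an integer with $(1+\epsilon)n/(4m)\le k=o(m)$, and let $A,D>0$ satisfy $AD\ge\sqrt{n/k}$. With probability tending to one, some sample in $\mathbb Z_m$ contains a cluster $(k,A,D)$ and has $\tilde\eta\le(k+C)/n$.

*Proof. Step 1: the errors.* Put $m_0=m/(1+\epsilon)$ and $k_0=n/(4m_0)$. Then $k_0\to\infty$, $k_0=o(\sqrt n)$ and $k_0\le k$.

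Assign the values $U_i=F(|u_i|)$ to slots of level $k_0$ as in Section A2.1, by a rule that depends only on the $U_i$. By (8) and Lemma 1, at most $(1+o_P(1))m_0$ points remain unassigned. Also empty the last $k$ slots and the slots with $|i-n/2|\le3k_0$. Let $\mathcal D$ index all points that are now unassigned. It is independent of the predictors, and $|\mathcal D|\le(1+o_P(1))m_0$. In particular, $|\mathcal D|\le m$ with probability tending to one.

By (7) and Lemma 1, every fixed interval $I\subset[0,1]$ contains at least $(|I|-o_P(1))m_0$ of the discarded $U_i$. Applying this also to the components of its complement gives

$$\#\{i\in\mathcal D:U_i\in I\}=(|I|+o_P(1))m_0. \tag{18}$$

Fill each empty slot with $i\le n-k$ by the error $F^{-1}((i-1/2)/n)$. Fill the last $k$ slots with errors in $[AD,AD+1]$, chosen so that all absolute errors are distinct. Chebyshev's inequality gives $F(AD)\ge1-k/n$. Every transformed absolute error now lies in its slot of level $k$, so

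$$\|L_{\mathbf 0}-F\|_\infty\le k/n. \tag{19}$$

The central slots were filled by their centers, and no point outside the cluster lies more than $k_0/n$ from the center of its slot. Consequently,

$$\text{the }i\text{th smallest absolute error is }F^{-1}((i-1/2)/n)\quad\text{for }|i-n/2|\le k_0. \tag{20}$$

*Step 2: the predictors.* By (11), (18) and (19), there are $(F(t_0)+o_P(1))m_0$ new points with error below $t_0$. Put $\ell=\lfloor F(t_0)m_0/(2p)\rfloor$. Choose $p\ell$ of these points, call them *anchors*, and give them the predictors

$$R^j\mathbf e_l,\qquad 1\le j\le\ell,\quad 1\le l\le p,$$

where $R>1$ will be chosen last. Give the $k$ cluster points the predictor $A\Sigma\mathbf v$, and give all other new points the predictor $\mathbf 0$. The responses are determined by the errors. By Lemma 2(a), we may assume that $\|\tilde{\mathbf b}\|^2\le C_1m/n$ for every $R$.

*Step 3: the retained points.* We claim that

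$$\Lambda:=\sup_{\|\mathbf b\|^2\le C_1m/n}\ \sup_t\sum_{i\notin\mathcal D}\{I(|u_i-\mathbf X_i^T\mathbf b|\le t)-I(|u_i|\le t)\}=o_P(m). \tag{21}$$

By (9) and (11), the corresponding sum over all $i$ is at most $O_P(\sqrt n)$. A term with $i\in\mathcal D$ can be nonzero only if $\|\mathbf X_i\|>(n/m)^{1/4}$ or $\big||u_i|-t\big|\le C(m/n)^{1/4}$.

There are $o_P(m)$ indices of the first kind, because $\mathcal D$ is independent of the predictors. There are $o_P(m)$ of the second kind, uniformly in $t$, by (18) applied to arbitrarily fine fixed partitions. This proves (21).

*Step 4: the initial fit.* Fix $n$ and the clean sample, and let $R\to\infty$. Pass to a subsequence on which every $R^j\tilde b_l$ converges in $[-\infty,\infty]$. Call an anchor *lost* if its limit is infinite, and let $\ell'$ be the number of lost anchors. For each $l$, at most one $j$ gives a finite nonzero limit.

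For large $R$, a lost anchor contributes at most zero to $n(L_{\tilde{\mathbf b}}-L_{\mathbf 0})(t)$ for all $t$, and it contributes $-1$ on $[t_0,t_1]$. If the other points together contribute at most $E_0\ge0$ for all $t$, then **C2** gives

$$\ell'\le(C_0+1)E_0+C_0\sqrt n\min(\|\tilde{\mathbf b}\|,1). \tag{22}$$

Any set of points whose residuals converge to their errors eventually contributes at most one, because the absolute errors are distinct. We may thus take $E_0=\Lambda+k+p+1$. By (21), the right side of (22) is then less than $\ell$ for every $R$, on an event of probability tending to one.

On this event, each coordinate has an anchor that is not lost. Hence $\tilde{\mathbf b}\to\mathbf 0$. The residuals of all points other than anchors now converge to their errors, so (22) also holds with $E_0=p+1$. This gives $\ell'\le(C_0+1)(p+1)$.

All but a bounded number of residuals therefore converge to their errors. For large $R$, it follows that $\|L_{\tilde{\mathbf b}}-L_{\mathbf 0}\|_\infty\le C/n$, and (20) gives $|\tilde\sigma-1|\le C/n$. By (13) and (19), $\tilde\eta\le(k+C)/n$.

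*Step 5: the final fit.* Points with predictor $\mathbf 0$ contribute a constant to $Q$. An anchor with predictor $\mathbf x$ contributes at most

$$2n^{-1}\varphi_2(g\,d(\mathbf x))\,(t_0^2+\|\mathbf x\|^2\|\mathbf b\|^2).$$

Since $\tilde\eta\ge1/(2n)$, the multiplier $g$ has a positive lower bound that does not depend on $R$. By **C0** and **C3**, the total contribution of the anchors is at most $n^{-1}(1+\|\mathbf b\|^2)$ for large $R$. ∎

### A2.5 Proofs of Theorems 2 to 4

*Theorem 4(i) and Theorem 2(iii).* Lemma 3 gives

$$\|\hat{\mathbf b}\|_\Sigma\le(M/2+o_P(1))\,\tilde\eta^{1/2-\alpha}+o_P(1).$$

All the upper bounds follow from Lemma 2(a),(c).

For the lower bounds, take $k=\lceil(1+\epsilon)n/(4m)\rceil$ and $g_0=(k/n)^\alpha$, so that $\Gamma=(n/k)^{\alpha-1/2}$. Both choices of $(A,D)$ in Lemma 4 satisfy $AD\ge\sqrt{n/k}$ for large $n$. Since $k\to\infty$, Lemma 5 supplies a sample with $g\le(1+o(1))g_0$. Apply Lemma 4(b) if $\alpha=1/2$. If $\alpha>1/2$, apply Lemma 4(a) and let $\epsilon\downarrow0$. The case $\alpha=1$ is Theorem 2(iii). ∎

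*Theorem 2(ii).* Lemmas 2(b) and 3 give $B_n(m)\le(M/2+o_P(1))\sqrt m/\kappa_n$. For the reverse inequality, use all $m$ replacements as a cluster, and apply Lemma 4(a) with $k=m$ and $g_0=\kappa_n/\sqrt n$. ∎

*Theorem 2(i).* By a subsequence argument, only two cases remain. If $m$ is bounded, use the proof of (ii) with Lemma 4(b) in place of Lemma 4(a).

If $m$ has order $\sqrt n$, let $z_n\to\infty$ with $z_n=o(\sqrt n)$. Then

$$B_n(\lfloor m/z_n\rfloor)\le B_n(m)\le B_n(\lceil mz_n\rceil).$$

By (ii) and (iii), both $B_n(m)/\sqrt m$ and its reciprocal are $O_P(\sqrt{z_n})$. Since $z_n$ may diverge arbitrarily slowly, both are $O_P(1)$. ∎

*Theorem 2(iv).* We have $\tilde\eta\le2\hat\eta$ and $\hat\eta\ge\delta/(2\sqrt n)$. Thus $\sqrt{\tilde\eta}/\hat\eta\le2\delta^{-1/2}n^{1/4}$, and Lemma 3 gives the upper bound.

For the lower bound, take $k=\lfloor\delta'\sqrt n\rfloor$ with $0<\delta'<\delta$. The sample of Lemma 5 has $\hat\eta=\delta/(2\sqrt n)$. Apply Lemma 4(a) with this value as $g_0$, and let $\delta'\uparrow\delta$. ∎

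*Theorem 3.* Under $H_\varepsilon$, we have $\|L_{\mathbf b}-G_{\mathbf b,1}\|_\infty\le\varepsilon$ for all $\mathbf b$. The proof of Lemma 2(a) gives

$$\|\tilde{\mathbf b}\|^2+|\tilde\sigma-1|+\tilde\eta\le C\varepsilon.$$

The contaminating point has standardized residual $O(1/\varepsilon)$ and $d^2=O(1/\varepsilon)$. Its weight $\omega$ is therefore at least $\varphi_1(C)\varphi_2(C)>0$, whether $d$ or $d^2$ is used.

By dominated convergence, the objective equals

$$1+\|\mathbf b\|_\Sigma^2+\omega(D-\mathbf v^T\Sigma\mathbf b)^2+\mathcal P(\boldsymbol\beta^*+\mathbf b)+o(1)(1+\|\mathbf b\|^2),\qquad D=\varepsilon^{-1/2}.$$

The penalty at $\mathbf b_1=\omega D\mathbf v/(1+\omega)$ is $O(D)=o(D^2)$. Comparison with $\mathbf b_1$, as in Lemma 4, shows that every minimizer equals $\mathbf b_1+o(D)$. ∎

*Theorem 4(ii).* Applying the integration in (16) to all points gives

$$\frac1n\sum_iw_i\tilde R_i^2\le M^2\tilde\eta^{1-2\alpha}+1\le M^2+1.$$

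Hence $Q(\hat{\mathbf b})\le Q(\tilde{\mathbf b})=O_P(1)$.

By the design assumption and compactness, there is a $T$ such that, for every unit vector $\mathbf e$, the event

$$\{|\mathbf X^T\mathbf e|\ge1/T,\ \|\mathbf X\|\le T,\ |u|\le T\}$$

has probability at least $3/4$. By the uniform law of large numbers, with probability tending to one each of these events contains at least $2n/3$ clean points. At least $n/6$ of those points are retained. Since $g\le1$, their weights are at least some $w_{\min}$ with $1/w_{\min}=O_P(1)$. Thus

$$Q(\mathbf b)\ge\frac{w_{\min}}6\,(\|\mathbf b\|/T-T)_+^2,$$

and $\hat{\mathbf b}=O_P(1)$ uniformly on $\mathbb Z_m$. ∎

*Theorem 4(iii).* Let $w_i^0$ be the weight (3) with $u_i/\tilde\sigma$ in place of $\tilde R_i$. By **C0**, $|w_i-w_i^0|\le Cg\|\mathbf X_i\|\|\tilde{\mathbf b}\|/\tilde\sigma$. Therefore

$$n^{-1/2}\sum_i(w_i-w_i^0)u_i\mathbf X_i=g\,O_P(1)=o_P(1).$$

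Consider the functions

$$\{1-\varphi_1(s|u|)\varphi_2(\|S(\mathbf x-\boldsymbol\mu)\|)\}\,ux_j,$$

indexed by $s\ge0$, matrices $S$ and vectors $\boldsymbol\mu$. Each weight factor is a bounded monotone transform of a member of a finite-dimensional space of functions, so it ranges over a VC-subgraph class. The displayed class thus has a finite uniform entropy integral and the square-integrable envelope $|ux_j|$. It is therefore Donsker.

Every member has mean zero, by the symmetry of $u$. At the estimated parameters, its $L_2$ norm tends to zero in probability. Asymptotic equicontinuity [20, Lemma 19.24] gives $n^{-1/2}\sum_i(1-w_i^0)u_i\mathbf X_i=o_P(1)$. Together with the argument for (15), this shows that

$$\mathbf W_n=n^{-1/2}\sum_iw_iu_i\mathbf X_i\xrightarrow{\mathcal D}N(\mathbf 0,\Sigma),\qquad S_n=n^{-1}\sum_iw_i\mathbf X_i\mathbf X_i^T\xrightarrow{P}\Sigma.$$

The remaining argument follows Zou [17]. The vector $\mathbf z=\sqrt n\,\hat{\mathbf b}$ minimizes

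$$\mathbf z^TS_n\mathbf z-2\mathbf z^T\mathbf W_n+\sum_j\frac{\sqrt n\lambda_n}{|\tilde\beta_j|}\big(|\sqrt n\beta_j^*+z_j|-|\sqrt n\beta_j^*|\big).$$

The coefficients in the sum tend in probability to zero on $\mathcal A$ and to infinity off $\mathcal A$. Comparison with $\mathbf z=\mathbf 0$ gives $\mathbf z=O_P(1)$. The subgradient equations then force $\mathbf z_{\mathcal A^c}=\mathbf 0$ with probability tending to one, and they give $\mathbf z_{\mathcal A}=\Sigma_{\mathcal A\mathcal A}^{-1}\mathbf W_{n,\mathcal A}+o_P(1)$. ∎
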